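\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Xs}{\mathcal X}
\newcommand{\Ys}{\mathcal Y}
\newcommand{\Os}{\mathcal O}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ns}{\mathcal N}
\newcommand{\Us}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\T}{\mathsf T}

\title{The Smallest PAC Prediction Sets Under Covariate Shift,\\ for Every Class of Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certifying a useful prediction set under covariate shift requires an assumption, typically on the importance weights. We determine exactly how small valid sets can be under any such assumption. More generally, we allow any separable class of conditional laws of the domain and the label given the covariates, with no condition on complexity, convexity or overlap. At every distribution, the best achievable size converges to the value of an explicit robust optimization problem over the \emph{interpolation hull} of the class. No valid algorithm beats this value at any sample size, and a single probably approximately correct (PAC) algorithm attains it in the limit at every distribution. A $k$-point version of the hull characterizes the sample complexity at each distribution up to a polynomial that does not depend on the class or the covariate space. For continuous covariates, we deduce that every class of importance weights is equivalent in the limit to the family of intervals that it shatters. This gives a necessary and sufficient condition for unknown weights to cost nothing, and a closed form for the optimal size under interval assumptions. We also show that smoothness with an unspecified constant is of no help.
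\end{abstract}

\section{Introduction}

A prediction set conveys uncertainty by listing the labels that a model cannot rule out. It is useful when it has a finite-sample coverage guarantee and is also small. \citet{park2022} obtain a \emph{probably approximately correct (PAC)} guarantee under covariate shift, using labeled source examples and unlabeled target examples. Their algorithm needs intervals that contain the importance weights, which they derive from a smoothness parameter $E$. They leave open whether the sets can be made optimal in size, and whether $E$ can be estimated rigorously.

Some assumption is unavoidable, since otherwise valid sets are uninformative \citep{qiu2023,yang2024}. Behind both open problems there is therefore a general question: \emph{given what we are willing to assume about the shift, how small can a valid prediction set be?}

We answer this question for classification. An assumption is a class $\Hs$ of candidates for the conditional law of the domain and the label given the covariates. A rich class can match \emph{randomly assigned} weights and labels on every finite sample. Averaging over the assignment gives a law that may lie outside $\Hs$, and that need not be a covariate shift at all. We call the set of these averages the \emph{interpolation hull}. Constructions of this kind underlie many impossibility results in distribution-free inference. Our main result is the converse: for every class, they are the only obstruction.

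First, we show that the optimal size converges to the size of the smallest set that covers under all laws in the hull that fit the observable distribution (Theorem~\ref{thm:limit}). Second, we give a finite-sample version with polynomial, dimension-free bounds (Theorem~\ref{thm:finite}). Third, we give one PAC algorithm that competes with all valid algorithms, including those tailored to the true distribution (Theorem~\ref{thm:alg}). Finally, we compute the hull for covariate shift (Theorem~\ref{thm:intervals}). It is a union of interval models, so the form of uncertainty set chosen by \citet{park2022} turns out to be universal. This lets us answer both of their questions (Corollary~\ref{cor:formula} and Proposition~\ref{prop:smooth}).

\textbf{Related work.}
PAC prediction sets go back to tolerance regions \citep{wilks1941,vovk2013}. With known weights, \citet{tibshirani2019} obtain marginal coverage, \citet{pournaderi2026} gives sharp training-conditional bounds, and \citet{li2026} identifies the smallest sets that are valid under weighted exchangeability. With unknown weights, there are finite-sample guarantees for classes of controlled complexity \citep{gibbs2025,wang2026}, and asymptotic guarantees under rate conditions \citep{qiu2023,yang2024}. The last two papers also prove impossibility for unrestricted weights. To our knowledge, the optimal size was not known in between, even for weights bounded by a constant.

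Our lower bound uses the sample--resample argument \citep{barber2020}; see also \citet{shah2020}. \citet{muller2025} relate interpolation to the limits of distribution-free model falsification. Almost-sure shattering is the notion by which \citet{talagrand1987} characterizes Glivenko--Cantelli classes. Testability has abstract characterizations through convex hulls of sample laws \citep{kraft1955,larsson2026}; our hull instead consists of single-observation laws that are read off from the class. The conditioning step in our upper bound adapts correlation rounding and information-theoretic proofs of de Finetti's theorem \citep{raghavendra2012,berta2024}. Our algorithm combines leave-one-out prediction \citep{haussler1994} with size minimization under a coverage constraint \citep{hoff2023}.

The interval models that arise are known in sensitivity analysis \citep{tan2006,dorn2023,jin2023}. There, hidden confounding is postulated. Here none is present, and valid algorithms are forced to guard against it anyway.

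\section{Background on PAC Prediction Sets}

\subsection{Data and Assumptions}

Covariates lie in a standard Borel space $\Xs$, and labels lie in a set $\Ys$ of finite size $K\ge2$. An example is a triple $(X,A,Y)$, where $A=0$ marks the source and $A=1$ the target. We observe i.i.d.\ copies of $(X,O)$, where $O=Y$ if $A=0$ and $O=*$ if $A=1$. Let $\Os=\Ys\cup\{*\}$. Appendix~\ref{apdx:two} treats separate source and target samples, as in \citet{park2022}.

Let $\Delta$ be the simplex of distributions on $\{0,1\}\times\Ys$, and let $|\cdot|$ be the $\ell_1$ norm. For $\theta\in\Delta$, a plus sign denotes summation over an argument. We write $\theta^\circ$ for the induced law of $O$, so that $\theta^\circ(y)=\theta(0,y)$ and $\theta^\circ(*)=\theta(1,+)$. The map $\theta\mapsto\theta^\circ$ is linear and does not increase distances.

\textbf{Instances.}
An \emph{instance} $(M,\theta)$ consists of the law $M$ of $X$ and the conditional law $\theta_x\in\Delta$ of $(A,Y)$ given $X=x$. We require $\rho:=\Pr[A=1]>0$. The source and target distributions $P$ and $Q$ are the laws of $(X,Y)$ given $A=0$ and $A=1$.

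\textbf{Assumptions.}
An assumption is a class $\Hs$ of measurable maps $h:\Xs\to\Delta$. It states that $\theta\in\Hs$, and leaves $M$ unrestricted. For measurability, we take $\Hs$ to be \emph{separable}: there is a countable $\Hs_0\subseteq\Hs$ whose restriction to each finite subset of $\Xs$ is dense in that of $\Hs$. This is our only condition on $\Hs$. Even the class of all measurable maps satisfies it.

\subsection{Validity and Size}

A \emph{prediction set} is a measurable map $c:\Xs\times\Ys\to[0,1]$, where $c(x,y)$ is the probability of including $y$ at $x$. Deterministic sets take values in $\{0,1\}$. The error and normalized size are
\[
L_Q(c)=\E_Q[1-c(X,Y)],\qquad S_Q(c)=\frac1K\,\E_Q\sum_y c(X,y).
\]
Fix $\ep\in(0,1)$. An algorithm with output $\hat c$ is \emph{$(\ep,\delta)$-PAC} if $\Pr[L_Q(\hat c)\le\ep]\ge1-\delta$ at every instance $(M,h)$ with $h\in\Hs$. It is \emph{valid} if $\E L_Q(\hat c)\le\ep$ at every such instance, which is the guarantee of conformal prediction.

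It is convenient to define
\[
g_c(x,\theta)=\sum_y\theta(1,y)\,\bigl(1-\ep-c(x,y)\bigr)\in[-\ep,1-\ep].
\]
This function is linear and $1$-Lipschitz in $\theta$, and $L_Q(c)\le\ep$ if and only if $\E g_c(X,\theta_X)\le0$. For $t\in[0,1]$, the \emph{padded} set $c^{[t]}=(1-t)c+t$ has error $(1-t)L_Q(c)$ and size at most $S_Q(c)+t$.

\section{Optimal PAC Prediction Sets}

\subsection{Problem Formulation}

Fix a true instance $(M,\theta^*)$ with $\theta^*\in\Hs$. From now on $P$, $Q$ and $\rho$ refer to this instance. Our benchmark is
\[
\OPT_n=\inf\bigl\{\E S_Q(\hat c)\;:\;\hat c\text{ is the output of a valid algorithm using $n$ observations}\bigr\}.
\]
Each algorithm in the infimum must be valid throughout $\Hs$, but it may be designed with full knowledge of $(M,\theta^*)$. Padding an $(\ep,\delta)$-PAC algorithm by $\delta/(\ep+\delta)$ makes it valid, so its expected size is at least $\OPT_n-\delta/\ep$. Our goals are to compute $\OPT_n$ and to approach it without knowing the instance.

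\subsection{The Interpolation Hull}

A \emph{coupling} is a law $\nu$ of a pair $(X,\Theta)\in\Xs\times\Delta$ with $X\sim M$. For i.i.d.\ pairs $(X_i,\Theta_i)\sim\nu$, let
\[
D_k(\nu)=\E\inf_{h\in\Hs}\frac1k\sum_{i=1}^k|h_{X_i}-\Theta_i|,
\qquad
D^\circ(\nu)=\E\bigl|\E[\Theta\mid X]^\circ-(\theta^*_X)^\circ\bigr|.
\]
We call $\nu$ \emph{interpolable} if $D_k(\nu)=0$ for all $k$. The \emph{interpolation hull} of $\Hs$ at $M$ is the set of maps $x\mapsto\E_\nu[\Theta\mid X=x]$ with $\nu$ interpolable.

Let $\Ns_\infty$ be the set of interpolable couplings with $D^\circ(\nu)=0$. The corresponding members of the hull have source distribution $P$ and target covariate distribution $Q_X$. We call their target distributions $Q'$ \emph{plausible}, and define
\begin{equation}\label{eq:limit}
S_\infty=\inf\bigl\{S_Q(c)\;:\;L_{Q'}(c)\le\ep\text{ for every plausible }Q'\bigr\}.
\end{equation}
Equivalently, the constraint is $\E_\nu g_c\le0$ for all $\nu\in\Ns_\infty$. Our main result is the following (see Appendix~\ref{apdx:limit} for a proof).

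\begin{theorem}\label{thm:limit}
Let $\Hs$ be any separable class.
\begin{enumerate}
\item[(a)] At every instance with $\theta^*\in\Hs$, $\OPT_n$ decreases to $S_\infty$. In particular, at any sample size, every $(\ep,\delta)$-PAC algorithm has expected size at least $S_\infty-\delta/\ep$.
\item[(b)] Let $\delta_n\to0$ with $\log(1/\delta_n)=o(\sqrt n)$. There is one algorithm that is $(\ep,\delta_n)$-PAC at every sample size $n$, and whose expected size converges to $S_\infty$ at every instance with $\theta^*\in\Hs$.
\end{enumerate}
\end{theorem}

Thus finite-sample inference under $\Hs$ has the same limit as partial identification under the hull of $\Hs$. This can differ greatly from identification under $\Hs$ itself, as Section~\ref{sec:formula} shows.

\subsection{Finite-Sample Characterization}

At finite sample sizes, it suffices to interpolate a bounded number of points. Define
\[
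\Ns_k=\bigl\{\nu: D_k(\nu)+D^\circ(\nu)\le1/k\bigr\},
\qquad
S_k=\inf\bigl\{S_Q(c):\E_\nu g_c\le0\text{ for all }\nu\in\Ns_k\bigr\}.
\]
Then we have the following (see Appendix~\ref{apdx:finite} for a proof).

\begin{theorem}\label{thm:finite}
There is an absolute constant $C$ such that, for every separable $\Hs$, every instance with $\theta^*\in\Hs$, and every $k\ge2$,
\begin{align}
\OPT_n&\ge S_k-\frac{2(n+1)^2}{k\ep\rho}&&\text{for all }n,\label{eq:lower}\\
\OPT_n&\le S_k+\frac{9}{k\ep\rho}&&\text{for all }n\ge CK^2k^{14}\log^2k.\label{eq:upper}
\end{align}
\end{theorem}

We have not optimized the exponent. What matters is that the bounds involve neither the complexity of $\Hs$ nor the dimension of $\Xs$. The key to \eqref{eq:upper} is that any inequality that holds with a margin on $\Ns_k$ can be certified from data (see Appendix~\ref{apdx:test} for a proof).

\begin{lemma}\label{lem:test}
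Let $k\ge8$ and $N\ge CK^2k^{14}\log^2k$. Let $g:\Xs\times\Delta\to[-1,1]$ be measurable and $1$-Lipschitz in its second argument, with $\E_\nu g\le-4/k$ for all $\nu\in\Ns_k$. Then there is a statistic $\psi\in[0,1]$ of $N$ observations such that
\begin{enumerate}
\item[(i)] $\E\psi\le2/k$ under every $(M',h)$ with $h\in\Hs$ and $\E_{M'}g(X,h_X)>0$;
\item[(ii)] $\E\psi\ge1-1/k$ under $(M,\theta^*)$.
\end{enumerate}
\end{lemma}

If no such test existed, some mixture of members of $\Hs$ would imitate the true data. The mixture may depend on the sample, and its values at different points may be strongly dependent. We show that conditioning on a few points makes $k$ further points nearly independent, while barely changing their observable law. This produces a coupling that contradicts the hypothesis of the lemma.

\subsection{A Universal Algorithm}

The test in Lemma~\ref{lem:test} depends on the instance. We now give an algorithm that does not.

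\textbf{Inputs.}
The algorithm uses a \emph{pilot} $f$, where $f_x$ is a distribution on $\Os$ that estimates $(\theta_x^*)^\circ$. It amounts to a source classifier and a domain discriminator, trained on separate data. The pilot affects only size, through its Hellinger error
\[
e(f)^2=\E\sum_{o\in\Os}\Bigl(\sqrt{f_X(o)}-\sqrt{(\theta^*_X)^\circ(o)}\Bigr)^2 .
\]

\textbf{Leave-one-out program.}
Fix $\mathbf x=(x_1,\dots,x_N)$. A \emph{rule} is an array $r_i(\mathbf o,y)\in[0,1]$, indexed by $i\in[N]$, $\mathbf o\in\Os^N$ and $y\in\Ys$, in which $r_i$ does not depend on $o_i$. Consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_r\quad&J_f(r):=\E_{\mathbf o\sim\otimes_j f_{x_j}}\frac1{NK}\sum_{i,y}\one(o_i=*)\,r_i(\mathbf o,y)\\
\text{subj. to}\quad&\E_{\mathbf o\sim\otimes_j h^\circ_{x_j}}\sum_{i,y}h_{x_i}(1,y)\bigl(1-\ep-r_i(\mathbf o,y)\bigr)\le0\qquad(\forall h\in\Hs).
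\end{aligned}
\end{equation}
The feasible set is compact and convex, and contains $r\equiv1$. Let $r^{\mathbf x}$ be the minimizer of least Euclidean norm. From $N-1$ observations, we predict with
\begin{equation}\label{eq:loo}
c(x,y)=r_N^{(X_1,\dots,X_{N-1},x)}\bigl((O_1,\dots,O_{N-1},*),y\bigr).
\end{equation}

\textbf{Algorithm.}
Algorithm~\ref{alg} averages these sets over independent blocks, and selects $N$ using unlabeled target examples. It has the following guarantee (see Appendix~\ref{apdx:alg} for a proof).

\begin{algorithm}[t]
\caption{PS-H: PAC prediction sets for a class $\Hs$}\label{alg}
\begin{algorithmic}[1]
\Require class $\Hs$, pilot $f$, $2m$ observations, $\ep\in(0,1)$, $\delta\in(0,1/2]$
\State $B\gets\lfloor\sqrt m\rfloor$ and $s\gets\sqrt{\log(B/\delta)/(2B)}$
\State Form $B$ disjoint blocks of size $B$ from the first $m$ observations
\For{$N\in[B]$}
\State For each $j\in[B]$, build $c_{N,j}$ by \eqref{eq:loo} from the first $N-1$ observations of block $j$
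\State $c_N\gets\bigl(B^{-1}\sum_jc_{N,j}\bigr)^{[s/(\ep+s)]}$
\EndFor
\State \Return the $c_N$ of least total size on the target examples among the last $m$ observations
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every separable $\Hs$ and every pilot $f$, Algorithm~\ref{alg} is $(\ep,\delta)$-PAC. At every instance with $\theta^*\in\Hs$, its output satisfies
\[
\E S_Q(\hat c)\le\min_{0\le n<N\le B}\Bigl\{\OPT_n+\frac{n(n+1)}{2N}+\frac{2\sqrt N\,e(f)}{\rho}\Bigr\}+\frac{3s}{\ep\rho}.
\]
\end{theorem}

\section{Applications to Covariate Shift}

Let $\Pi$ be a separable class of functions $\pi:\Xs\to[0,1]$. The covariate shift class $\Hs_\Pi$ consists of all maps
\[
h_x=\mathrm{Bernoulli}(\pi(x))\otimes p(\cdot\mid x),
\]
where $\pi\in\Pi$ and the label distribution $p(y\mid x)$ is arbitrary. When $\rho=1/2$, the importance weight is $w=\pi/(1-\pi)$, so $\Pi$ is simply a class of weights. The value $\pi=1$ corresponds to support shift. We write $\pi^*$ and $w^*$ for the true functions. Proofs for this section are in Appendices~\ref{apdx:intervals}--\ref{apdx:smooth}.

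\subsection{Every Class of Weights Reduces to Intervals}

Let $\underline\pi\le\overline\pi$ be measurable functions. We say that $\Pi$ \emph{shatters} the interval $[\underline\pi,\overline\pi]$ if, for all $k$ and $M^k$-almost all $(x_1,\dots,x_k)$,
\[
\prod_{i=1}^k\{\underline\pi(x_i),\overline\pi(x_i)\}\subseteq\text{closure of }\{(\pi(x_1),\dots,\pi(x_k)):\pi\in\Pi\}.
\]

\begin{theorem}\label{thm:intervals}
Let $M$ be nonatomic. A measurable map $\theta:\Xs\to\Delta$ lies in the interpolation hull of $\Hs_\Pi$ if and only if $\Pi$ shatters an interval $[\underline\pi,\overline\pi]$ such that, for almost all $x$ and all $y$,
\begin{equation}\label{eq:band}
\underline\pi(x)\,\theta_x(+,y)\le\theta_x(1,y)\le\overline\pi(x)\,\theta_x(+,y).
\end{equation}
\end{theorem}

In words, a valid algorithm must allow the weight to depend on the label, anywhere within a shattered interval. In the limit it need allow nothing more.

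This tells us when unknown weights are free. Let $S_{\rm or}=\inf\{S_Q(c):L_Q(c)\le\ep\}$ be the size achieved by an oracle that knows $Q$.

\begin{corollary}\label{cor:free}
Let $M$ be nonatomic, and let $\pi^*\in\Pi$ satisfy $\pi^*<1$ almost surely. The following are equivalent.
\begin{enumerate}
\item[(i)] $S_\infty=S_{\rm or}$ for every label distribution and every $\ep$.
\item[(ii)] No shattered interval satisfies $\underline\pi\le\pi^*\le\overline\pi$ almost surely and $\underline\pi<\pi^*<\overline\pi$ with positive probability.
\end{enumerate}
\end{corollary}

Condition (ii) holds if $\Pi$ has finite fat-shattering dimension at every scale, but it is much weaker. It holds for coordinatewise nondecreasing weights on $\mathbb R^d$ whenever $M$ has a density. It also holds for the class of \emph{all} weights with values in $\{0,b\}$, which describes deployment on an unknown subpopulation of known mass $1/b$. In these cases Theorem~\ref{thm:limit}(b) reaches the oracle size, while remaining PAC for every covariate distribution.

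\subsection{The Optimal Size for Interval Weights}\label{sec:formula}

We now assume only that $\underline w(x)\le w^*(x)\le\overline w(x)$, for given finite measurable functions $\underline w$ and $\overline w$.

\begin{corollary}\label{cor:formula}
Let $M$ be nonatomic and $\rho=1/2$. The plausible targets are the laws $\mathrm dQ'=W\,\mathrm dP$ with
\[
\underline w(x)\le W(x,y)\le\overline w(x)\qquad\text{and}\qquad\E_P[W\mid X]=w^*(X).
\]
Let $\underline q_y=\underline w(X)p(y\mid X)/w^*(X)$ and $\overline q_y=\overline w(X)p(y\mid X)/w^*(X)$. Then
\begin{equation}\label{eq:formula}
KS_\infty=\max_{\lambda\ge0}\Bigl\{\E_Q\min\Bigl[\sum_y\min(1,\lambda\overline q_y),\ \lambda-\sum_y(\lambda\underline q_y-1)_+\Bigr]-\lambda\ep\Bigr\}.
\end{equation}
\end{corollary}

\textbf{Bounded weights.}
Take $[\underline w,\overline w]=[0,b]$. The proof shows that the Lagrangian is minimized by a set that is empty on some region, and elsewhere thresholds the score $p(y\mid x)/w^*(x)$. Thus the score is \emph{divided} by the importance weight. Where the target is rare, errors are hard to rule out and large sets are cheap.

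\textbf{Example.}
Suppose there is no shift, $b=2$ and $\ep=0.1$. At every $x$, let one label have probability $0.9$ and let $100$ others have probability $0.001$. The oracle outputs one label. Formula \eqref{eq:formula} is maximized at $\lambda=500$, with value $51$. So every valid algorithm outputs at least $51$ labels on average, however much data it has, even though $Q$ is identified.

\subsection{Smoothness Cannot Be Estimated}

One might hope to avoid this cost by assuming smooth densities and estimating the degree of smoothness. The next result rules this out. It is stated in the two-sample setting of \citet{park2022}, and requires no validity at atomic distributions.

\begin{proposition}\label{prop:smooth}
Let $\Xs=\mathbb R^d$ and $b>1$. Consider an algorithm that receives fixed numbers of labeled source examples and unlabeled target examples. Suppose its expected error is at most $\ep$ for every covariate shift whose covariate densities are Lipschitz and satisfy $q\le bp$. Then, at every such shift, its expected size is at least the value $S_\infty$ in \eqref{eq:formula} for $[\underline w,\overline w]=[0,b]$.
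\end{proposition}

By padding, the same bound minus $\delta/\ep$ holds for PAC algorithms. Hence no data-driven choice of $E$ that is rigorous for all Lipschitz densities can improve on what the bound $b$ alone provides.

\section{Conclusion}

We have identified the smallest valid prediction sets under any separable class of shifts, at every distribution, and given one PAC algorithm that attains this size in the limit. The results are information-theoretic. The program \eqref{eq:lp} has exponentially many variables, and its output is a randomized set. Natural next steps are efficient algorithms for specific classes, the sharp exponents in Theorem~\ref{thm:finite}, continuous labels, and assumptions that also restrict the covariate distribution.

\appendix

\section{Proofs}

We identify $\Xs$ with a Borel subset of $[0,1]$. By separability, the suprema and infima over $\Hs$ below can be taken over $\Hs_0$, so they are measurable. The finite-dimensional optimizers are measurable by the measurable maximum theorem \citep[Theorem~18.19]{aliprantis2006}. The internal randomness of a valid algorithm can be averaged into its output, which changes neither expected error nor expected size.

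We use one property of padding repeatedly. If $k\ge1/\rho$ and $\nu\in\Ns_k$, then $\E_\nu\Theta(1,+)\ge\rho-1/(2k)\ge\rho/2$. Hence
\begin{equation}\label{eq:pad}
\E_\nu g_{c^{[t]}}=(1-t)\E_\nu g_c-t\ep\,\E_\nu\Theta(1,+)\le(1-t)\E_\nu g_c-t\ep\rho/2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:limit}}\label{apdx:limit}

We deduce the result from Theorems~\ref{thm:finite} and~\ref{thm:alg}, whose proofs do not use it.

\textbf{The sets $\Ns_k$ decrease to $\Ns_\infty$.}
An average of $k+1$ terms is the average of its leave-one-out averages. Taking infima gives $D_{k+1}\ge D_k$. Thus the sets $\Ns_k$ are nested, with intersection $\Ns_\infty$, and $S_k\ge S_\infty$. They are nonempty because they contain the law of $(X,\theta^*_X)$.

\textbf{Compactness.}
The couplings form a weakly compact set of measures on $[0,1]\times\Delta$. Let $\Phi:\Xs^k\times\Delta^k\to\mathbb R$ be bounded, measurable in its first argument, and continuous in its second. We claim that $\nu\mapsto\int\Phi\,\mathrm d\nu^{\otimes k}$ is continuous on this set.

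Indeed, $\mathbf x\mapsto\Phi(\mathbf x,\cdot)$ belongs to $L^1(M^k;C(\Delta^k))$, in which continuous maps are dense. So there are jointly continuous $\Phi_j$ with
\[
\int\|\Phi(\mathbf x,\cdot)-\Phi_j(\mathbf x,\cdot)\|_\infty\,\mathrm dM^k\to0 .
\]
All couplings have marginal $M$, so $\int\Phi_j\,\mathrm d\nu^{\otimes k}$ converges uniformly in $\nu$. This proves the claim.

It follows that $D_k$ and $\nu\mapsto\E_\nu g_c$ are continuous. Also, $D^\circ(\nu)$ is the supremum of $\E_\nu\langle\phi(X),\Theta^\circ-(\theta_X^*)^\circ\rangle$ over measurable $\phi:\Xs\to[-1,1]^{\Os}$, so it is lower semicontinuous. Hence each $\Ns_k$ is compact.

\textbf{Part (a).}
Let $c$ be feasible in \eqref{eq:limit}, and let $\sigma_k=\max_{\nu\in\Ns_k}(\E_\nu g_c)_+$. Every limit point of a sequence of maximizers lies in $\Ns_\infty$, so $\sigma_k\to0$. By \eqref{eq:pad}, padding $c$ by $2\sigma_k/(\ep\rho)$ makes it feasible for $S_k$ when $k$ is large. Thus $S_k\to S_\infty$.

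Letting $k\to\infty$ in \eqref{eq:lower} gives $\OPT_n\ge S_\infty$. The sequence $\OPT_n$ is nonincreasing, since observations can be ignored. By \eqref{eq:upper}, its limit is at most $S_\infty$.

\textbf{Part (b).}
Split the sample into three parts of size $m$. On one part, fit a histogram estimate $f$ of the law of $O$ given $X$, using $\lceil\sqrt m\rceil$ equal cells of $[0,1]$ and the uniform law on empty cells. A histogram regression estimate of a bounded response is consistent in mean square for every distribution, provided the cell width tends to zero and the number of cells is $o(m)$ \citep[Theorem~4.2]{gyorfi2002}. Since $e(f)^2\le\int|f_x-(\theta^*_x)^\circ|\,\mathrm dM$, we get $\E e(f)\to0$.

Run Algorithm~\ref{alg} on the other two parts with $\delta=\min(\delta_n,1/2)$, or output the full set if $m=0$. By Theorem~\ref{thm:alg}, this algorithm is PAC. We have $s\to0$, so for all fixed $j<N$ the limit superior of its expected size is at most $\OPT_j+j(j+1)/(2N)$. Let $N\to\infty$ and then $j\to\infty$. Part (a) gives the matching lower bound. \qed

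\subsection{Proof of Theorem \ref{thm:finite}}\label{apdx:finite}

\textbf{Lower bound.}
Let $\mathcal A$ be a valid algorithm using $n$ observations. Let $\bar c$ be its expected output under $(M,\theta^*)$, so that its expected size is $S_Q(\bar c)$. Put $t=2(n+1)^2/(k\ep\rho)$. We may assume $t<1$, which implies $k>n$ and $k>1/\rho$.

Consider a finite population $z=(x_i,\theta_i)_{i\le k}$. Draw $I_0,\dots,I_n$ uniformly from $[k]$ with replacement, and then draw $O_j\sim\theta_{I_j}^\circ$ independently. Define
\[
V(z)=\E\,g_{\hat c}(x_{I_0},\theta_{I_0}),\qquad\hat c=\mathcal A\bigl((x_{I_j},O_j)_{j=1}^n\bigr).
\]
Suppose $\theta_i=h_{x_i}$ for some $h\in\Hs$. Then $V(z)\le0$, by validity at the instance formed by $h$ and the empirical law of the $x_i$. (If this pair gives the target no mass, then $V(z)=0$.)

Moving the $\theta_i$ by an average distance $d$ changes the law of each $(I_j,O_j)$ by at most $d/2$ in total variation. The function $g_{\hat c}$ is $1$-Lipschitz and has range of length at most one. So $V$ changes by at most $(n/2+1)d$. For $\nu\in\Ns_k$ and $z\sim\nu^{\otimes k}$, we conclude that
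\[
\E V(z)\le(n+1)D_k(\nu).
\]

The indices $I_0,\dots,I_n$ are distinct except with probability at most $n(n+1)/(2k)$. Given that they are distinct, the test pair has law $\nu$ and is independent of the $n$ observations. The observations are then i.i.d., and the law of each is within $D^\circ(\nu)/2$ of the true one in total variation. Therefore
\begin{equation}\label{eq:resample}
\E_\nu g_{\bar c}\le\E V(z)+\frac{n(n+1)}{2k}+\frac n2D^\circ(\nu)\le\frac{(n+1)^2}{k}.
\end{equation}
By \eqref{eq:pad}, $\bar c^{[t]}$ is feasible for $S_k$. Hence $S_k\le S_Q(\bar c)+t$, which proves \eqref{eq:lower}.

\textbf{Upper bound.}
We may assume $k>9/(\ep\rho)$. Let $c$ be feasible for $S_k$, and put $t=8/(k\ep\rho)$. By \eqref{eq:pad}, $g=g_{c^{[t]}}$ satisfies the hypothesis of Lemma~\ref{lem:test}. With $\psi$ from that lemma, output
\[
\hat c=\psi\,c^{[t]}+(1-\psi).
\]
Consider any instance $(M',h)$ with $h\in\Hs$. If $c^{[t]}$ has error at most $\ep$ there, then so does $\hat c$. Otherwise $\E_{M'}g(X,h_X)>0$, and the expected error of $\hat c$ is at most $\E\psi\le2/k\le\ep$. So the algorithm is valid. At the true instance, its expected size is at most $S_Q(c)+t+1/k$. Taking the infimum over $c$ proves \eqref{eq:upper}. \qed

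\subsection{Proof of Lemma \ref{lem:test}}\label{apdx:test}

Set
\[
\gamma=\frac1k,\qquad\eta=\frac1{4k^3},\qquad\Lambda=2K\log\frac3\eta,\qquad J=\Bigl\lceil\frac{2k\Lambda}{\eta^2}\Bigr\rceil .
\]
For a large enough absolute constant $C$, we have $N\ge4kJ\Lambda/\eta^2$. In particular $kJ\le N/2$. Note also that $\log(\gamma^{-2})\le\Lambda$. By the volume bound, $\Delta$ has an $\eta$-net $\Us$ with at most $e^\Lambda$ points.

\textbf{The test.}
For $\mathbf x\in\Xs^N$, let
\[
H(\mathbf x)=\Bigl\{h\in\Hs_0:\frac1N\sum_ig(x_i,h_{x_i})>-\gamma\Bigr\}.
\]
Write $R_h=\otimes_ih^\circ_{x_i}$ and $R_*=\otimes_i(\theta^*_{x_i})^\circ$, which are laws on the finite set $\Os^N$. For a finitely supported distribution $\lambda$ on $H(\mathbf x)$, let $R_\lambda$ be the corresponding mixture of the $R_h$. If $H(\mathbf x)$ is nonempty, the finite-dimensional minimax theorem gives
\[
\omega(\mathbf x):=\min_{\psi:\Os^N\to[0,1]}\Bigl\{\E_{R_*}(1-\psi)+\sup_{h\in H(\mathbf x)}\E_{R_h}\psi\Bigr\}
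=\sup_\lambda\sum_{\mathbf o}\min\{R_*(\mathbf o),R_\lambda(\mathbf o)\}.
\]
Use a minimizing $\psi$ when $\omega(\mathbf x)\le\gamma$, and use $\psi=0$ otherwise. If $H(\mathbf x)$ is empty, put $\omega(\mathbf x)=0$ and $\psi=1$.

Suppose $h\in\Hs$ and $\E_{M'}g(X,h_X)>0$. By Hoeffding's inequality, $N^{-1}\sum_ig(X_i,h_{X_i})>-\gamma$ except with probability at most $e^{-N\gamma^2/2}\le\gamma$. When this inequality holds, the restriction of $h$ to the sample is a limit of restrictions of members of $H(\mathbf X)$. Hence $\E_{R_h}\psi\le\gamma$, which proves (i).

In all cases $\E_{R_*}(1-\psi)\le\omega(\mathbf x)/\gamma$. So (ii) follows if $\E_{M^N}\omega\le\gamma^2$. We assume $\E_{M^N}\omega>\gamma^2$ and derive a contradiction.

\textbf{A tilted law.}
There are countably many finite mixtures over $\Hs_0$ with rational weights. So we can choose $\lambda=\lambda_{\mathbf x}$ measurably, supported on $H(\mathbf x)$ when that set is nonempty, such that
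\[
\Omega:=\E_{M^N}\Bigl[\one(H(\mathbf X)\ne\emptyset)\sum_{\mathbf o}\min\{R_*(\mathbf o),R_\lambda(\mathbf o)\}\Bigr]>\gamma^2 .
\]
Let $\mathsf R$ be the law of the following experiment. Draw $\mathbf X\sim M^N$, then $h\sim\lambda_{\mathbf X}$, then $\mathbf O\sim R_h$, and put $\Theta_i=h_{X_i}$. Define the probability law $\T$ by
\[
\frac{\mathrm d\T}{\mathrm d\mathsf R}=\frac{\one(H(\mathbf X)\neq\emptyset)}{\Omega}\min\Bigl\{1,\frac{R_*(\mathbf O)}{R_\lambda(\mathbf O)}\Bigr\}.
\]
Under both laws, apply an independent uniform permutation to the triples $(X_i,\Theta_i,O_i)$, and keep the same notation. Let $\mu$ be the true law of one observation $(X,O)$. The triples are now exchangeable, and the following properties hold.
\begin{enumerate}
\item[(T1)] $\KL(\T\|\mathsf R)\le\Lambda$. Under $\mathsf R$, given all the pairs $(X_i,\Theta_i)$, the $O_i$ are independent with laws $\Theta_i^\circ$.
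\item[(T2)] $\KL(\T_{\mathbf X,\mathbf O}\|\mu^{\otimes N})\le\Lambda$.
\item[(T3)] Under $\T$, some member of $\Hs$ interpolates all the pairs $(X_i,\Theta_i)$, and $\E g(X_1,\Theta_1)\ge-\gamma$.
\end{enumerate}
The divergence bounds hold because both densities are at most $1/\Omega<\gamma^{-2}$. Property (T3) holds because $h\in H(\mathbf X)$. All expectations below are under $\T$, and subscripts on $\T$ denote marginal and conditional laws.

\textbf{Conditioning makes $k$ points nearly independent.}
Round $\Theta_i$ to a point $U_i\in\Us$ within distance $\eta$, by a fixed rule, and let $Z_i=(X_i,U_i)$. For $0\le t<N$, define
\[
a_t=\E\,\KL\bigl(\T_{Z_{t+1}\mid Z_{1:t}}\,\big\|\,M\otimes\mathrm{Unif}(\Us)\bigr)\ge0 .
\]
By the chain rule and (T2), $\sum_ta_t\le\Lambda+N\Lambda$. By exchangeability,
\begin{equation}\label{eq:increments}
a_{t+j}-a_t=I(Z_{t+j+1};Z_{t+1:t+j}\mid Z_{1:t})\ge0 .
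\end{equation}
So $a_t$ is nondecreasing, and $a_{kJ}\le(N+1)\Lambda/(N-kJ)\le3\Lambda$. Hence there is $t\in\{0,k,\dots,(J-1)k\}$ with $a_{t+k}-a_t\le3\Lambda/J$.

Fix this $t$ and let $\zeta=Z_{1:t}$. Write $(X,\Theta,U,O)$ for the variables with index $t+1$, and let $\nu'_\zeta$ be the conditional law of $(X,U)$ given $\zeta$. Summing \eqref{eq:increments} over $j<k$ gives
\[
\E\,\KL\bigl(\T_{Z_{t+1:t+k}\mid\zeta}\,\big\|\,(\nu'_\zeta)^{\otimes k}\bigr)\le3k\Lambda/J\le2\eta^2 .
\]
By Pinsker's and Jensen's inequalities,
\begin{equation}\label{eq:product}
\E\,\TV\bigl(\T_{Z_{t+1:t+k}\mid\zeta},(\nu'_\zeta)^{\otimes k}\bigr)\le\eta .
\end{equation}

\textbf{Conditioning preserves the observable law.}
Consider the observations $(X_i,O_i)_{i>t}$. By (T2), their conditional law given $X_{1:t}$ has expected divergence at most $\Lambda$ from $\mu^{\otimes(N-t)}$. Conditioning also on $U_{1:t}$ adds a conditional mutual information, which is at most $t\Lambda$. The divergence from a product measure is at least the sum of the marginal divergences. So exchangeability gives
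\[
\E\,\KL(\T_{X,O\mid\zeta}\|\mu)\le\frac{(t+1)\Lambda}{N-t}\le\frac{2kJ\Lambda}N\le\frac{\eta^2}2 .
\]
Let $M_\zeta$ be the law of $X$ given $\zeta$. The chain rule and Pinsker's inequality yield
\begin{equation}\label{eq:observable}
\E\,\TV(M_\zeta,M)\le\eta,\qquad\E\bigl|\T_{O\mid\zeta,X}-(\theta_X^*)^\circ\bigr|\le\eta .
\end{equation}

Next, let $\mathcal F$ be generated by all the pairs $(X_i,\Theta_i)$. By (T1) and the same property of product measures,
\[
\E\,\KL(\T_{O\mid\mathcal F}\|\Theta^\circ)\le\Lambda/N\le\eta^2/2 .
\]
Thus $\E|\T_{O\mid\mathcal F}-U^\circ|\le2\eta$. Since $(\zeta,X)$ is $\mathcal F$-measurable, Jensen's inequality and \eqref{eq:observable} give
\begin{equation}\label{eq:mean}
\E\bigl|\E[U\mid\zeta,X]^\circ-(\theta_X^*)^\circ\bigr|\le3\eta .
\end{equation}

\textbf{Contradiction.}
Form a coupling $\nu_\zeta$ from $\nu'_\zeta$ by replacing the marginal $M_\zeta$ with $M$ and keeping the conditional law of $U$. Then $\E\,\TV(\nu_\zeta,\nu'_\zeta)\le\eta$.

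The integrands defining $D_k$ and $D^\circ$ lie in $[0,2]$. By (T3), some member of $\Hs$ matches $Z_{t+1:t+k}$ to within $\eta$. Combining this with \eqref{eq:product}--\eqref{eq:mean}, we obtain
\[
\E D_k(\nu_\zeta)\le\eta+2\eta+2k\eta,\qquad
\E D^\circ(\nu_\zeta)\le3\eta+2\eta,\qquad
\E\bigl[\E_{\nu_\zeta}g\bigr]\ge-\gamma-\eta-2\eta .
\]
On the other hand, every coupling $\nu$ satisfies
\[
\E_\nu g\le-4\gamma+2k\bigl(D_k(\nu)+D^\circ(\nu)\bigr).
\]
For $\nu\in\Ns_k$ this follows from the hypothesis. For $\nu\notin\Ns_k$, the right side exceeds one. Applying this inequality to $\nu_\zeta$ and taking expectations gives
\[
3\gamma\le(4k^2+16k+3)\eta\le9k^2\eta=\tfrac94\gamma,
\]
which is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:alg}}\label{apdx:alg}

\textbf{Coverage.}
The least-norm minimizer in \eqref{eq:lp} is unique. So permuting $\mathbf x$ permutes $r^{\mathbf x}$ correspondingly. Consider an instance $(M',h)$ with $h\in\Hs$, and average the constraint for $h$ over $\mathbf x\sim(M')^N$. The $N$ terms indexed by $i$ have the same expectation. The last one is $\E g_c(X_N,h_{X_N})$, where $c$ is the set \eqref{eq:loo}. Hence \eqref{eq:loo} is valid.

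For fixed $N$, the errors of $c_{N,1},\dots,c_{N,B}$ are therefore i.i.d.\ in $[0,1]$ with mean at most $\ep$. By Hoeffding's inequality, their average exceeds $\ep+s$ with probability at most $\delta/B$. Padding multiplies the error by $\ep/(\ep+s)$. By a union bound, all the sets $c_N$ have error at most $\ep$ with probability at least $1-\delta$.

\textbf{A feasible competitor.}
Let $\mathcal A$ be a valid algorithm using $n<N$ observations. Let $\bar r_i(\mathbf o,y)$ be the average of
\[
\mathcal A\bigl((x_{j_l},o_{j_l})_{l\le n}\bigr)(x_i,y)
\]
over ordered tuples of distinct indices $j_1,\dots,j_n\ne i$. Put
\[
\kappa=\prod_{j=1}^n\Bigl(1-\frac jN\Bigr)\ge1-\frac{n(n+1)}{2N},\qquad r'=1-\kappa(1-\bar r).
\]
Fix $h\in\Hs$, and apply the validity of $\mathcal A$ to $h$ and the empirical law of $\mathbf x$. The $n$ training indices and the test index are distinct with probability $\kappa$. Miscoverage is nonnegative, so we may discard the complementary event. This gives
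\[
\kappa\,\E_{\mathbf o\sim\otimes_jh^\circ_{x_j}}\sum_{i,y}h_{x_i}(1,y)\bigl(1-\bar r_i(\mathbf o,y)\bigr)\le\ep\sum_ih_{x_i}(1,+).
\]
Thus $r'$ is feasible in \eqref{eq:lp}.

\textbf{Size.}
Let $J_*$ be the objective in \eqref{eq:lp} with $f$ replaced by $(\theta^*)^\circ$. For every rule,
\[
|J_f-J_*|\le\tau(\mathbf x):=\TV\bigl(\otimes_if_{x_i},\otimes_i(\theta^*_{x_i})^\circ\bigr).
\]
Hence $J_*(r^{\mathbf x})\le J_*(r')+2\tau(\mathbf x)$. Now average over $\mathbf x\sim M^N$. Total variation is at most Hellinger distance, whose square is subadditive over products. So $\E\tau\le\sqrt N e(f)$. By symmetry,
\[
\E J_*(r^{\mathbf X})=\rho\,\E S_Q(c_{N,1}),\qquad
\E J_*(r')\le\rho\bigl(\E S_Q(\mathcal A)+1-\kappa\bigr).
\]
Taking the infimum over $\mathcal A$ and accounting for padding,
\[
\E S_Q(c_N)\le\OPT_n+\frac{n(n+1)}{2N}+\frac{2\sqrt Ne(f)}\rho+\frac s\ep .
\]

Finally, condition on the first $m$ observations. The selection criterion for $c_N$, divided by $mK$, is an average of $m$ i.i.d.\ variables in $[0,1]$ with mean $\rho S_Q(c_N)$. The expected largest deviation over $N\in[B]$ is at most $\sqrt{\log(2B)/(2m)}\le s$. Selection therefore costs at most $2s/\rho$ in expected size, and $s/\ep+2s/\rho\le3s/(\ep\rho)$. \qed

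\subsection{Proof of Theorem \ref{thm:intervals}}\label{apdx:intervals}

Let $\nu$ be interpolable. Product distributions form a closed subset of $\Delta$, so $\Theta(1,y)=\Theta(1,+)\Theta(+,y)$ almost surely. Let $\xi_x$ be the conditional law of $\Theta(1,+)$ given $X=x$. Let $\underline\pi(x)$ and $\overline\pi(x)$ be the minimum and maximum of its support.

For almost every $(x_1,\dots,x_k)$, the closure of the restriction of $\Pi$ to these points has full measure under $\otimes_i\xi_{x_i}$. Being closed, it contains the product of the supports. Thus $[\underline\pi,\overline\pi]$ is shattered. Taking conditional expectations in
\[
\underline\pi(X)\Theta(+,y)\le\Theta(1,y)\le\overline\pi(X)\Theta(+,y)
\]
gives \eqref{eq:band}.

Conversely, suppose \eqref{eq:band} holds for a shattered interval. Given $X=x$, draw a label $y$ with probability $\theta_x(+,y)$. Then draw $v\in\{\underline\pi(x),\overline\pi(x)\}$ with mean $\theta_x(1,y)/\theta_x(+,y)$. Let $\Theta$ be the product of $\mathrm{Bernoulli}(v)$ and the point mass at $y$. Then $\E[\Theta\mid X]=\theta_X$.

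In a finite sample from this coupling, the covariates are almost surely distinct, so some label distribution matches all the drawn labels. By shattering, members of $\Pi$ approximate the drawn values of $v$. Hence the coupling is interpolable. \qed

\subsection{Proof of Corollary \ref{cor:free}}

Assume (ii), and let $\theta$ be a member of the hull with $\theta^\circ=(\theta^*)^\circ$. Summing \eqref{eq:band} over $y$ gives $\underline\pi\le\pi^*\le\overline\pi$. By (ii), $\pi^*(x)$ is an endpoint for almost every $x$. All the inequalities on that side of \eqref{eq:band} are then equalities, so $\theta_x(1,y)=\pi^*(x)\theta_x(+,y)$. Since $\pi^*<1$ and $\theta_x(0,y)=\theta^*_x(0,y)$, we get $\theta=\theta^*$ almost surely. So $Q$ is the only plausible target, and (i) holds.

Now suppose (ii) fails, with strict inequalities on a set $G$ of positive measure. Then $Q_X(G)>0$, since $\pi^*>0$ on $G$. Take $\ep=1/4$ and the label distribution $(3/4,1/4,0,\dots,0)$ at every $x$. Then $KS_{\rm or}\le1$.

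Choose a measurable $t(x)\in[0,1/4]$ that is positive on $G$ and zero elsewhere. Take it small enough that \eqref{eq:band} holds when the target label distribution is changed to
\[
(3/4-t(x),\,1/4+t(x),\,0,\dots,0).
\]
By Theorem~\ref{thm:intervals}, this target is plausible. Under it, the coverage of $c$ at $x$ is at most $1/4-t(x)+\frac12\sum_yc(x,y)$. Coverage $3/4$ therefore requires $KS_Q(c)\ge1+2\E_Qt(X)$. Hence $S_\infty>S_{\rm or}$. \qed

\textbf{The examples.}
Suppose a shattered interval is nondegenerate with positive probability. Then there are rationals $u<v$ and a set $G$ of positive measure on which $\underline\pi<u<v<\overline\pi$. Almost every finite sample from $G$ is shattered at these two levels, which contradicts finite fat-shattering dimension.

If $M$ has a density, we may take $G$ to have finite Lebesgue measure, with the density positive on $G$. The function $\one_G*\one_{-G}$ is continuous and positive at the origin. So coordinatewise ordered pairs have positive measure in $G^2$, and nondecreasing functions cannot shatter such pairs.

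For a two-valued class, $\underline\pi$, $\pi^*$ and $\overline\pi$ cannot take three distinct values.

\subsection{Proof of Corollary \ref{cor:formula}}

The assumed interval is shattered, and it contains every shattered interval almost surely. Apply Theorem~\ref{thm:intervals} with $W(x,y)=\theta_x(1,y)/\theta_x(0,y)$, noting that the numerator vanishes whenever the denominator does. This gives the stated plausible targets. Equivalently, the target label distribution at $x$ ranges over
\[
\mathcal Q_x=\Bigl\{q:\underline q\le q\le\overline q,\ \sum_yq_y=1\Bigr\}.
\]
Problem \eqref{eq:limit} is convex, and $c\equiv1$ is strictly feasible. Lagrange duality and pointwise optimization give
\[
KS_\infty=\max_{\lambda\ge0}\Bigl\{\E_Q\min_{c\in[0,1]^K}\max_{q\in\mathcal Q_X}\sum_y\bigl(c_y+\lambda q_y(1-c_y)\bigr)-\lambda\ep\Bigr\}.
\]
By the minimax theorem, the integrand equals the maximum over $q\in\mathcal Q_X$ of
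\[
\sum_y\min(1,\lambda q_y)=\lambda-\sum_y(\lambda q_y-1)_+ .
\]
By monotonicity, this is at most each of the two expressions in the minimum in \eqref{eq:formula}.

For equality, let $\lambda>0$, and let $q^0_y$ be the point of $[\underline q_y,\overline q_y]$ nearest to $1/\lambda$. If $\sum_yq^0_y\le1$, increase $q^0$ to a member of $\mathcal Q_X$. Then $\min(1,\lambda q_y)=\min(1,\lambda\overline q_y)$ for all $y$. Otherwise, decrease $q^0$ to a member of $\mathcal Q_X$. Then $(\lambda q_y-1)_+=(\lambda\underline q_y-1)_+$ for all $y$. This proves \eqref{eq:formula}.

When $\underline w=0$, the pointwise value is $\min\{\lambda,\sum_y\min(1,\lambda\overline q_y)\}$. It is attained either by the empty set or by $\{y:\lambda\overline q_y>1\}$. \qed

\subsection{Proof of Proposition \ref{prop:smooth}}\label{apdx:smooth}

Convolving $p$ and $q$ with the same Gaussian makes them Lipschitz and preserves $q\le bp$. Expected error is continuous in total variation. Letting the bandwidth tend to zero, we see that the algorithm has expected error at most $\ep$ for all covariate shifts with densities satisfying $q\le bp$.

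Fix such a shift $(P,Q)$ and a plausible target $\mathrm dQ'=W\,\mathrm dP$. Put
\[
\phi_{1,y}(x)=p(y\mid x)W(x,y)/b,\qquad\phi_{0,y}(x)=p(y\mid x)-\phi_{1,y}(x).
\]
These functions are nonnegative and sum to one. Since $P_X$ is nonatomic, each dyadic cube $I$ of side $2^{-j}$ can be split into $2K$ pieces, indexed by $(a,y)$, with masses $\int_I\phi_{a,y}\,\mathrm dP_X$. Let $G^j_{a,y}$ be the union of the pieces with index $(a,y)$. Dyadic step functions are dense in $L^1(P_X)$, so $\one_{G^j_{a,y}}\to\phi_{a,y}$ weak-$*$ in $L^\infty(P_X)$.

With respect to the product of $P_X$ and counting measure, define $P^j$ and $Q^j$ by the densities
\[
\one_{G^j_{0,y}}(x)+\one_{G^j_{1,y}}(x)\qquad\text{and}\qquad b\,\one_{G^j_{1,y}}(x).
\]
Both are probability laws, and they share a deterministic labeling. Thus $(P^j,Q^j)$ is a covariate shift with weights in $\{0,b\}$, and the algorithm has expected error at most $\ep$ there.

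These densities are uniformly bounded and converge weak-$*$ to those of $P$ and $Q'$. The same holds for their finite tensor products, since product functions span a dense subspace of $L^1$. Hence the expected error under $(P,Q')$ is at most $\ep$.

The data have the same law under $(P,Q')$ as under $(P,Q)$. So the expected output $\bar c$ at $(P,Q)$ satisfies $L_{Q'}(\bar c)\le\ep$ for every plausible $Q'$. It is therefore feasible in \eqref{eq:limit}. \qed

\section{Separate Source and Target Samples}\label{apdx:two}

Suppose an algorithm receives fixed numbers of examples from $P$ and $Q_X$, and must be valid whenever the importance weight lies in a given class. Such pairs $(P,Q)$ correspond to the instances of $\Hs_\Pi$ with $\rho=1/2$. We show that the limit is still $S_\infty$.

For attainment, interleave the two samples using fair coins and apply Theorem~\ref{thm:limit}(b).

For the lower bound, run the two-sample algorithm on $n$ pooled observations, and output the full set if either domain has too few examples. The resulting algorithm is valid at all instances with $\rho=1/2$. As $n\to\infty$, its expected size tends to that of the original algorithm. So it suffices to fix $n$ and show that its expected output satisfies $\E_\nu g_{\bar c}\le0$ for all $\nu\in\Ns_\infty$. Note that $\E_\nu\Theta(1,+)=1/2$.

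If $\Theta(1,+)=1/2$ almost surely, then $\Theta(1,y)=\Theta(0,y)$ for all $y$. This forces $\E_\nu[\Theta\mid X]=\theta^*_X$, and the claim is validity at the true instance.

Otherwise, there is $a>0$ such that $\Theta(1,+)$ exceeds $1/2+a$ with positive probability, and falls below $1/2-a$ with positive probability. Draw a population $z\sim\nu^{\otimes k}$ as in Appendix~\ref{apdx:finite}, and choose $h\in\Hs_\Pi$ within $1/k$ of it at every point. As $k\to\infty$, the population mean of $h_x(1,+)$ tends to $1/2$ in probability. With probability tending to one, the population also contains points on both sides of $1/2$ at distance at least $a/2$. Moving $o(1)$ mass to one of these points makes the mean exactly $1/2$. Validity applies to the resulting instance, so $\limsup_k\E V(z)\le0$. The first inequality in \eqref{eq:resample} now gives the claim. \qed

\end{document}
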